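# Optimized Robin-Schwarz algorithms for elliptic optimal control with an arbitrary control region

Claude

*Autonomous unpublished manuscript*

## Abstract

For the distributed control of the Poisson equation, the best complex Robin parameter gives the Schwarz algorithm a convergence factor $1-O(\sqrt h)$. The known analysis needs the control to act on the whole domain. We construct local Robin conditions, with coefficients varying along the interfaces, for which the factor is at most $1-c\sqrt{hH}$ on regular partitions into subdomains of size $H$. The constant $c$ is independent of the control cost $\nu$ and of the control region, which may be any set of nodes.

The setting is that of lumped linear elements on quasi-uniform non-obtuse meshes of a convex polygon or polyhedron. Cross points are allowed. The iteration is relaxed, except on two-colourable partitions without cross points. For control regions which are thick at the scale $\nu^{1/4}$, the coefficients are in closed form and no angle condition is needed. Lower bounds in the interface norm show that the exponent of $h$ is optimal, and that constant parameters cannot achieve it uniformly in $\nu$.

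MSC: 65N55; 49M27; 65K10; 65F10

Keywords: Domain decomposition; Schwarz algorithms; Robin transmission conditions; Optimal control.

## 1 Introduction

P.-L. Lions introduced Robin transmission conditions in order to obtain convergent Schwarz algorithms without overlap [15]. Optimized Schwarz methods choose their coefficients so that the convergence is fast, see [10]. We study this choice for the control problem

$$\min_u\ \frac12\int_\Omega (y-y_d)^2+\frac\nu2\int_{\underline\Omega}u^2,\qquad -\Delta y=f+1_{\underline\Omega}\,u,\quad y|_{\partial\Omega}=0 .$$

The optimal control is $u=-Vp$, where $V=\nu^{-1}1_{\underline\Omega}$ and

$$-\Delta y+Vp=f,\qquad -\Delta p=y-y_d,\qquad y=p=0\ \text{ on }\partial\Omega. \tag{1.1}$$

When $\underline\Omega=\Omega$, Benamou's unknown $w=y-\mathrm ip/\sqrt\nu$ turns (1.1) into one complex Helmholtz equation [3]. For two subdomains and the transmission operator $\partial_nw+\ell w$, Delourme and Halpern [6] solved the resulting homographic best approximation problem. Without overlap, the best parameter and convergence factor are

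$$\ell^*=\sqrt{\omega_{\min}\omega_{\max}},\qquad \delta^*=\left|\frac{\sqrt{\omega_{\max}}-\sqrt{\omega_{\min}}}{\sqrt{\omega_{\max}}+\sqrt{\omega_{\min}}}\right|, \tag{1.2}$$

where $\omega_{\min},\omega_{\max}$ are the values of $\sqrt{k^2+\mathrm i/\sqrt\nu}$ at the extreme frequencies.

The control problem is posed in [6] for a general $\underline\Omega$, and treated for $\underline\Omega=\Omega$. The general case arises whenever the actuators are localized. It also arises under pointwise bounds on $u$: each step of an active set method is a system (1.1) in which $\underline\Omega$ is the current inactive set, whose shape cannot be prescribed. The complex formulation and the Fourier transform are then both lost. As $\nu\to0$, the adjoint state behaves like a plate which is clamped on the thick parts of $\underline\Omega$, and supported or pinned on its thin parts.

This paper contains three results on the discretized problem, under the assumptions of Section 2.1. They involve a length $r(x)$, which measures how far one must go from $x$ to feel the control. With $D=\max r$, set

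$$\omega_+=\frac1h,\qquad \omega_-=\Big(D+\frac{D^2}H\Big)^{-1}. \tag{1.3}$$

### 1.A Operational formulas

Let $h^4\le\nu\le1$, and suppose that $\underline\Omega$ fills a fixed fraction of every ball of radius $\nu^{1/4}$ centred in it. Put $r=\nu^{1/4}+\operatorname{dist}(\cdot,\underline\Omega)$ and $\ell=\sqrt{\omega_-\omega_+}$. Transmit

$$\partial_ny+\tau\ell\,y+\frac{\ell}{r^2}\,p\qquad\text{and}\qquad \partial_np-\Big(\ell r^2+\frac1\ell\Big)y,$$

where $\tau>0$ is a small constant depending only on the regularity of the mesh. Then the interface data satisfy, in a weighted $L^2$ norm,

$$\|g^n-g^*\|\le2\exp\Big(-c\,n\sqrt{\omega_-/\omega_+}\Big)\,\|g^0-g^*\|, \tag{1.4}$$

with $c$ independent of $h$, $H$ and $\nu$. The iteration is stationary. It needs no relaxation for two subdomains or for strips, and the relaxation parameter $1/2$ is always admissible.

### 1.B Arbitrary control regions

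On non-obtuse meshes, (1.4) holds for **every** $V\ge0$, with $c$ independent of $V$. The weight $r^{-2}$ is replaced by the solution $U$ of a scalar equation

$$-\Delta U+U^2=\min(V,h^{-4})+r^{-4},$$

and the Robin coefficients are explicit functions of $U$, $r$ and $V$.

### 1.C Lower bounds

For two subdomains of a square, the exponent of $h$ in (1.4) cannot be improved within the class of nodal Robin conditions defined in Section 6. If the control acts on a half of the square which crosses the interface, and the coefficients are constant, the rate in such an estimate is at most $C\sqrt{\nu/h}$. This applies to every complex $\ell\neq0$ in $\partial_nw+\ell w$. For $\nu=h^4$ it gives $h^{3/2}$ in place of $h^{1/2}$.

Since $D$ is bounded, (1.4) always yields a convergence factor at most $1-c\sqrt{hH}$. If $D\le H$ it yields $1-c\sqrt{h/D}$, whatever the number of subdomains. For $\underline\Omega=\Omega$, $h^4\le\nu\le1$ and a fixed partition, $\omega_-$ and $\omega_+$ are comparable to $|\omega_{\min}|$ and $|\omega_{\max}|$, so that (1.4) has the order of the optimum (1.2).

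Robin algorithms for control problems were proved to converge by energy estimates in [3, 4, 14]. Rates were obtained by Fourier analysis, for control on the whole domain, in [6, 7, 23], and for complex diffusion on many strips in [8]. A BDDC framework for constrained problems is given in [1]. Global preconditioners for active set systems are studied in [12, 18, 19]. To our knowledge, no rate uniform in $\nu$ has been published for a Robin-Schwarz algorithm when $\underline\Omega\ne\Omega$.

Several of our tools are borrowed. The exchange by averaging at cross points follows [5, 16, 17]. The length $r$ is a fourth order analogue of the critical radius of Fefferman-Phong and Shen [9, 20]. The local bound on $U$ is of Keller-Osserman type, see [2]. The passage from resolvent bounds to decay is a discrete form of the quantitative Gearhart-Prüss argument [22].

Section 2 defines the algorithm and states the main theorem. Section 3 studies $U$, and Section 4 proves weighted estimates on the interfaces. Section 5 proves 1.A and 1.B, and Section 6 proves 1.C. Section 7 indicates what is left open.

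## 2 Definition of the algorithm and operational formulas

### 2.1 The discrete problem and the partition

The domain $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, is a bounded convex polygon or polyhedron. The mesh is conforming, simplicial and quasi-uniform: each element $E$ has diameter at most $h\le1$ and contains a ball of radius comparable to $h$. The nodes are $x_i$, the nodal basis is $\phi_i$, and $m_i=\int_\Omega\phi_i$. The mesh is *non-obtuse* if

$$k^E_{ii'}:=-\int_E\nabla\phi_i\cdot\nabla\phi_{i'}\ge0\qquad(i\ne i').$$

This includes the five-point and seven-point schemes on a box.

The domain is split into at least two non-overlapping connected subdomains $\Omega_j$, which are unions of elements. Let $\Gamma=\bigcup_{j\ne k}\partial\Omega_j\cap\partial\Omega_k$, and let $\Sigma$ be the union of the elements which touch $\Gamma$. The nodes of $\partial\Omega_j\setminus\partial\Omega$ are indexed by $\mathcal N_j$, and $\mathcal N=\bigcup_j\mathcal N_j$.

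We assume that the partition is *regular*: for some $H\in[h,\operatorname{diam}\Omega]$,

$$\frac1h\int_{\Sigma\cap\Omega_j}|F|\le C\int_{\Omega_j}\Big(\frac{|F|}H+|\nabla F|\Big)\qquad\text{for all } F\in W^{1,1}(\Omega_j), \tag{2.1}$$

$$|\Sigma\cap B(x_i,t)|\ge c\,h\,t^{d-1}(1+t/H)\qquad\text{for } i\in\mathcal N,\ h\le t\le\operatorname{diam}\Omega. \tag{2.2}$$

Both conditions hold for strips of width $H$ in a box, and for uniformly Lipschitz subdomains of diameter comparable to $H$.

A *broken function* is complex valued, piecewise linear, and continuous on each $\overline\Omega_j$. Its nodal values are $z_{j,i}$. The space $X$ consists of the broken functions which vanish at the nodes of $\partial\Omega$, and $X_c$ is the subspace of continuous ones. With $m_{j,i}=\int_{\Omega_j}\phi_i$, set

$$a(y,z)=\sum_j\int_{\Omega_j}\nabla y\cdot\nabla\bar z,\qquad (y,z)=\sum_{j,i}m_{j,i}\,y_{j,i}\bar z_{j,i},\qquad \|z\|_0^2=(z,z).$$

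Inside these forms, an expression such as $Uq$ or $|q|^2$ stands for its nodal interpolant. The norm $\|\cdot\|_0$ is equivalent to the $L^2$ norm.

Given numbers $V_i\ge0$, the discrete problem is to find $(y,p)\in X_c^2$ such that

$$(y,z)-a(p,z)=(y_d,z),\qquad a(y,z)+(Vp,z)=(f,z)\qquad\forall z\in X_c. \tag{2.3}$$

It has a unique solution: for zero data, testing with $y$ and $p$ gives $y=0$, and then $p=0$.

### 2.2 Definition of the Robin-Schwarz algorithm

An interface vector is a family $b=(b_{j,i})$, $i\in\mathcal N_j$. We write $\sum_\Gamma$ for $h^{d-1}\sum_j\sum_{i\in\mathcal N_j}$. The algorithm uses real coefficients $\alpha_i>0$, $\beta_{j,i}>0$, $\kappa_i$ and $\sigma_{j,i}$, with $\sum_j\sigma_{j,i}=0$. Define

$$\langle b,b'\rangle_\alpha=\sum\nolimits_\Gamma\alpha\, b\,\overline{b'},\qquad \langle b,b'\rangle_\beta=\sum\nolimits_\Gamma\beta\, b\,\overline{b'},\qquad \tilde a(y,z)=a(y,z)-\sum\nolimits_\Gamma\sigma\,y\bar z .$$

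In interface expressions a broken function stands for its traces. Note that $\tilde a=a$ on $X_c\times X_c$.

The unknown is a pair $g=(g_1,g_2)$ of interface vectors, with Hilbert norm $\|g\|^2=\|g_1\|_\beta^2+\|g_2\|_\alpha^2$. Given $g$, find $(y,p)\in X^2$ such that, for all $z\in X$,

$$\begin{aligned}(y,z)-\tilde a(p,z)&=(y_d,z)+\langle\lambda_1,z\rangle_\beta,\\ \tilde a(y,z)+(Vp,z)&=(f,z)+\langle\lambda_2,z\rangle_\alpha,\end{aligned}\qquad v=(y,\,p+\kappa y)|_\Gamma,\quad\lambda=g-v. \tag{2.4}$$

These are independent problems in the subdomains. They discretize (1.1) with the Robin conditions

$$-(\partial_{n_j}-\sigma_j)p+\beta y=\beta g_1,\qquad(\partial_{n_j}-\sigma_j)y+\alpha(p+\kappa y)=\alpha g_2 .$$

Let $P$ be the orthogonal projector onto the pairs which are single-valued at each node, and $P^\perp=I-P$. It acts on each component by a weighted average at each node. The algorithm, with relaxation parameter $\theta$, is

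$$g^{n+1}=(1-\theta)g^n+\theta\,(2P-I)(v^n-\lambda^n). \tag{2.5}$$

At a node shared by two subdomains our weights agree on both sides, and $2P-I$ swaps the two values. Without cross points and for $\theta=1$, (2.5) is thus the usual parallel Robin-Schwarz algorithm.

The partition is *two-colourable* if the subdomains can be given two colours so that each node of $\mathcal N$ belongs to exactly two subdomains, of different colours.

### 2.3 The coefficients

Let $V^\flat=\min(V,h^{-4})$. Put $\chi_i=1$ if $V_i\le h^{-4}$, and $\chi_i=0$ otherwise. Define the measure

$$\mu=\sum_im_i(1+V_i^\flat)\,\delta_{x_i}.$$

In each of the two cases below we define a length $r$ on $\overline\Omega$ and a positive, continuous, piecewise linear function $U$. We then write

$$W=V^\flat+r^{-4},\qquad \xi=(r^2U)^{1/3},\qquad D=\max_{\overline\Omega}r .$$

**Case A (thick control region).** Here $0<\nu\le1$, $\underline\Omega$ is a nonempty set of nodes, and $V=\nu^{-1}1_{\underline\Omega}$. With $\varepsilon=\max(h,\nu^{1/4})$ we assume

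$$\sum_{x_i\in\underline\Omega,\ |x_i-x|\le\varepsilon}m_i\ \ge\ c_0\,\varepsilon^d\qquad\text{for all }x\in\underline\Omega. \tag{2.6}$$

This is automatic when $\nu\le h^4$. Take $r=\varepsilon+\operatorname{dist}(\cdot,\underline\Omega)$, $U_i=r(x_i)^{-2}$ and $\sigma=0$.

**Case B (arbitrary $V\ge0$, non-obtuse mesh).** Take

$$r(x)=\min\{t\ge h:\ t^{4-d}\mu(\overline B(x,t))\ge1\}. \tag{2.7}$$

Let $U$ be the positive solution of

$$a(U,\phi_i)+m_iU_i^2=m_iW_i\qquad\text{at all nodes, including those of }\partial\Omega. \tag{2.8}$$

With a constant $\eta\in(0,1]$, define

$$\partial_jU_i=h^{1-d}\Big(\int_{\Omega_j}\nabla U\cdot\nabla\phi_i+m_{j,i}(U_i^2-W_i)\Big),\qquad \sigma_{j,i}=\Big(\frac12+\frac\eta{\xi_i}\Big)\frac{\partial_jU_i}{U_i}. \tag{2.9}$$

In both cases, for a constant $\tau\in(0,1]$ and a parameter $\ell>0$, set

$$\kappa_i=\frac{\tau\chi_i}{U_i},\qquad \alpha_i=\ell\xi_iU_i+(1-\chi_i)hV_i,\qquad \beta_{j,i}=\frac{\ell\xi_i}{U_i}+\frac1\ell+\frac{\sigma_{j,i}^2}{\alpha_i}. \tag{2.10}$$

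By construction,

$$\alpha\kappa^2\le\beta,\qquad\sigma^2\le\alpha\beta. \tag{2.11}$$

In Case A with $\nu\ge h^4$, these are the formulas of 1.A.

### 2.4 The convergence theorem

With $\omega_\pm$ as in (1.3), let

$$N=\frac\ell{\omega_-}+\frac{\omega_+}\ell .$$

Then $N\ge2$, since $D\ge h$. The minimum of $N$ is $2\sqrt{\omega_+/\omega_-}$, attained at $\ell=\sqrt{\omega_-\omega_+}$.

**Theorem 2.1.** *In the setting of Section 2.1, consider Case A or Case B. Fix $\eta$ small enough in terms of the regularity of the mesh, and then $\tau$ small enough in terms of this regularity and of $\eta$.*

*For every $\ell>0$, the problems (2.4) are well-posed. For $\frac12\le\theta\le1-\frac1N$, the algorithm (2.5) has a unique fixed point $g^*$, whose local solutions form the solution $(y^*,p^*)$ of (2.3). Furthermore*

$$\|g^n-g^*\|\le2e^{-cn/N}\|g^0-g^*\|,$$

$$\|y^n-y^*\|_0^2+\big(V(p^n-p^*),p^n-p^*\big)\le C\|g^n-g^*\|^2 .$$

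*For a two-colourable partition, $\theta=1$ is also allowed. The constants $c,C>0$ depend only on $\Omega$, the regularity of the mesh, the constants in (2.1) and (2.2), $\eta$, $\tau$, and in Case A on $c_0$.*

In particular the spectral radius of the iteration is at most $e^{-c/N}$. For $V=\nu^{-1}1_{\underline\Omega}$, the second estimate bounds $\|y^n-y^*\|_0^2+\nu\|u^n-u^*\|_0^2$.

*Remark 2.2.* Case B covers the Newton systems of active set and interior point methods for bounds on the control. It also covers distributed control with any observation weight $O\ge0$: the unknowns $(-p/\nu,\,y)$ then satisfy (2.3) with $V=O/\nu$.

*Notation.* We write $A\lesssim B$ for $A\le CB$ with $C$ as in the theorem, and $A\approx B$ when $A\lesssim B\lesssim A$. On an element, $q_E=\max_E|q|$, so that $|E|q_E^2\approx\int_E|q|^2$ for linear $q$. The nodal interpolant is $I_h$, and gradients are taken elementwise.

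## 3 Properties of the length and of the weight

**Lemma 3.1.** *The function $r$ is 1-Lipschitz, and $h\le r\le D\lesssim1$. For $x\in\overline\Omega$ and $t=r(x)$,*

$$\mu(\overline B(x,t))\gtrsim t^{d-4},\qquad\sum_{|x_i-x|<t/2}m_iW_i\lesssim t^{d-4}.$$

*Proof.* In Case A the first assertions are clear. In Case B, the function $t\mapsto t^{4-d}\mu(\overline B(x,t))$ is nondecreasing and right-continuous, and $\mu(\overline\Omega)\ge|\Omega|$. So the minimum in (2.7) exists and is $\lesssim1$. The radius $r(x)+|x-x'|$ is admissible at $x'$, which gives the Lipschitz bound.

In both cases $r\ge t/2$ on $B(x,t/2)$. Hence the term $r^{-4}$ of $W$ contributes at most $Ct^{d-4}$ to the sum.

In Case A we have $V^\flat\le r^{-4}$, which gives the upper bound. The ball $\overline B(x,t)$ contains a ball of radius $\varepsilon$ centred in $\underline\Omega$, so its measure is at least $c_0\varepsilon^{d-4}\ge c_0t^{d-4}$.

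In Case B the lower bound is the definition. If $t>h$, minimality gives $\mu(B(x,t))\le t^{d-4}$. If $t=h$, the upper bound follows from $V^\flat\le h^{-4}$. □

For a broken function $q$ define

$$J(q)=\int_\Omega\frac{|\nabla U|^2}{\xi U}|q|^2,\qquad \|q\|_U^2=\int_\Omega U|\nabla q|^2+J(q)+(Wq,q)+\|Uq\|_0^2 .$$

**Proposition 3.2.** *The weight $U$ is well defined and, for $\eta$ small enough, has the following properties.*

1. *At the nodes, $r^{-2}\lesssim U\lesssim h^{-2}$ and $W\lesssim h^{-2}U$. On each element, $\max_EU\lesssim\min_EU$. In particular $\xi\gtrsim1$.*

2. *We have $\sum_j\sigma_{j,i}=0$ and*
$$|\sigma_{j,i}|U_i\lesssim\max_{x_i\in E\subset\overline\Omega_j}\big|\nabla U|_E\big|+h(W_i+U_i^2)\lesssim U_i/h.$$

3. *There are $c_1,C_1>0$, depending only on the regularity of the mesh and on $\eta$, such that*
$$\operatorname{Re}\tilde a(Uq,q)+C_1\|Uq\|_0^2\ge c_1\|q\|_U^2\qquad\forall q\in X. \tag{3.1}$$

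4. *If $x\in\overline\Omega$, $t=r(x)$ and $\varphi=I_h(1-2|\cdot-x|/t)_+$, then $\|I_h\varphi^2\|_U^2\lesssim t^{d-4}$.*

*Proof in Case A.* Since $r\ge h$ is 1-Lipschitz, its values on an element are comparable, and $|\nabla U|\lesssim U^{3/2}$. Moreover $W\le2U^2$ at the nodes. This gives 1 and 2, and

$$\|q\|_U^2\approx\int U|\nabla q|^2+\|Uq\|_0^2 .$$

On an element,

$$|\nabla I_h(Uq)-U_E\nabla q|\lesssim|\nabla U|\,q_E, \tag{3.2}$$

and Young's inequality gives 3. Finally $U\approx t^{-2}$ on the support of $\varphi$, which gives 4. □

Inequality (3.2) only uses the regularity of the mesh, and holds in Case B too.

*Proof in Case B.* Let $a_E$ be the contribution of $E$ to $a$, and let $\delta_e$ denote the difference along an edge $e$. Then

$$a_E(y,z)=\sum_{e\subset E}k_e^E\,\delta_ey\,\delta_e\bar z,\qquad k_e^E\ge0 .$$

**Step 1: existence and bounds.** The functional

$$\frac12a(U,U)+\sum_im_i\Big(\frac13|U_i|^3-W_iU_i\Big)$$

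is strictly convex and coercive. Its minimizer solves (2.8) with $U_i|U_i|$ in place of $U_i^2$. Since $k_e^E\ge0$, inspection of a node where their difference is maximal shows that subsolutions lie below supersolutions. Hence $0\le U\le\sqrt2\,h^{-2}$.

Fix a node $x$, let $t=r(x)$, and put $\psi=(1-|\cdot-x|^2/t^2)_+^2$. Then $|\nabla^2\psi|\lesssim t^{-2}$, and $\partial_n\psi\le0$ on $\partial\Omega$ by convexity. Integration by parts and the bound $|\nabla(\psi-I_h\psi)|\lesssim ht^{-2}$ give

$$a(I_h\psi,\phi_i)\le Cm_it^{-2}.$$

Where $\psi(x_i)=0$, the left side is nonpositive. Where $\psi(x_i)>0$, we have $W_i\ge(2t)^{-4}$. Thus $ct^{-2}I_h\psi$ is a subsolution for small $c$, and $U(x)\ge ct^{-2}$.

**Step 2: properties 1 and 2.** Equation (2.8) and $U\lesssim h^{-2}$ imply

$$m_iW_i+\sum_E\sum_{i'\ne i}k^E_{ii'}U_{i'}\lesssim h^{d-2}U_i .$$

So $W\lesssim h^{-2}U$, and the values of $U$ at the ends of an edge with $k_e^E\gtrsim h^{d-2}$ are comparable.

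Such edges connect all the vertices of $E$. Indeed, for a nonempty proper subset $S$ of these vertices, the sum of $k_e^E$ over the edges leaving $S$ equals

$$\int_E\Big|\nabla\sum_{i\in S}\phi_i\Big|^2\gtrsim h^{d-2}.$$

This proves 1. Property 2 follows from (2.8), (2.9) and 1.

**Step 3: an inequality on one element.** For $s\in\{4/3,2\}$ and a linear function $\psi$ on $E$, we claim that

$$-a_E(U,U^{1-s}|\psi|^2)\ge c\int_EU^{-s}|\nabla U|^2|\psi|^2-C\int_EU^{2-s}|\nabla\psi|^2. \tag{3.3}$$

Write $U^{1-s}|\psi|^2=\psi_E^2U^{1-s}+U^{1-s}(|\psi|^2-\psi_E^2)$. Since $-\delta_eU\,\delta_e(U^{1-s})\gtrsim U_E^{-s}(\delta_eU)^2$, the first part contributes at least $c\,\psi_E^2U_E^{-s}\int_E|\nabla U|^2$. The interpolant of the second part has gradient $\lesssim U_E^{1-s}\psi_E|\nabla\psi|$. Young's inequality gives (3.3).

**Step 4: property 3.** For real $z\in X$ put $\mathcal B(z)=\sum_\Gamma(\partial_jU)\,z$. By (2.8) and (2.9),

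$$a(U,z)=(W-U^2,z)+\mathcal B(z). \tag{3.4}$$

For continuous $z$, vanishing on $\partial\Omega$ or not, (3.4) holds without the last term.

Apply (3.3) with $s=4/3$ and $\psi=I_h(r^{-1/3}q)$. We have

$$|\nabla\psi|\lesssim r^{-1/3}(|\nabla q|+q_E/r),\qquad r^{-2/3}U^{2/3}\lesssim U,\qquad r^{-2}\lesssim U .$$

Summing over the elements and using (3.4) with $z=|q|^2/\xi$, we find

$$-\mathcal B(|q|^2/\xi)\ge cJ(q)-C\Big(\int U|\nabla q|^2+\|Uq\|_0^2\Big). \tag{3.5}$$

For continuous $q$, with no boundary condition, this holds with $0$ on the left.

Let $U_e$ be the mean of $U$ at the two ends of $e$. Then

$$\operatorname{Re}\big(\delta_e(Uq)\,\delta_e\bar q\big)=U_e|\delta_eq|^2+\tfrac12\,\delta_eU\,\delta_e|q|^2 .$$

Sum this identity and use (3.4) with $z=|q|^2$. The term $\frac12\mathcal B(|q|^2)$ is cancelled by the first part of $\sigma$, and

$$\operatorname{Re}\tilde a(Uq,q)+\|Uq\|_0^2=\sum_{E,e}k_e^EU_e|\delta_eq|^2+\tfrac12(Wq,q)+\tfrac12\|Uq\|_0^2-\eta\,\mathcal B(|q|^2/\xi).$$

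The first sum is comparable to $\int U|\nabla q|^2$. For small $\eta$, (3.5) gives (3.1) with $C_1=1$.

**Step 5: property 4.** Define $Y$ by

$$t^{d-4}Y=(U^2,\varphi^4)\approx\sum_E|E|U_E^2\varphi_E^4 .$$

The support of $\varphi$ has volume $\lesssim t^d$. By the Cauchy-Schwarz inequality,

$$\sum_E|E|U_E\varphi_E^2\lesssim t^{d-2}\sqrt Y. \tag{3.6}$$

Inequality (3.3) with $s=2$ and $\psi=\varphi$, together with (2.8), yields

$$\int U^{-2}|\nabla U|^2\varphi^2\lesssim\int|\nabla\varphi|^2+(U,\varphi^2)\lesssim t^{d-2}(1+\sqrt Y).$$

Now test (2.8) with $I_h\varphi^4$, whose gradient is $\lesssim\varphi_E^3/t$. Lemma 3.1 and the Cauchy-Schwarz inequality give

$$Y\lesssim1+(1+\sqrt Y)^{1/2}\sqrt Y,$$

so that $Y\lesssim1$. For $q=I_h\varphi^2$, this bound, (3.6) and Lemma 3.1 control all the terms of $\|q\|_U^2$ except $J(q)$. That term is controlled by (3.5) for continuous $q$. □

## 4 Estimates on the interfaces

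### 4.1 Traces and liftings

**Lemma 4.1.** *If $q$ is a broken function and $r\le t$ on its support, then*

$$\sum\nolimits_\Gamma\xi U|q|^2\lesssim(t+t^2/H)\,\|q\|_U^2. \tag{4.1}$$

*Consequently, for all $q\in X$,*

$$\ell\sum\nolimits_\Gamma\xi U|q|^2\le\|Uq\|_\beta^2\lesssim N\|q\|_U^2. \tag{4.2}$$

*Proof.* The left side of (4.1) is $\lesssim h^{-1}\int_\Sigma F$, where $F=\xi U|q|^2$. From $\xi U=r^{2/3}U^{4/3}$ and $r^2U\gtrsim1$ we obtain

$$\xi U\lesssim rU^{3/2}\lesssim r^2U^2,\qquad|\nabla(\xi U)|\lesssim rU^2+rU\,\frac{|\nabla U|}{\sqrt{\xi U}} .$$

Therefore

$$\frac FH+|\nabla F|\lesssim\Big(r+\frac{r^2}H\Big)\Big(U|\nabla q|^2+\frac{|\nabla U|^2}{\xi U}|q|^2+U^2|q|^2\Big),$$

and (2.1) gives (4.1).

For (4.2), consider the three terms of $\beta$. The first contributes $\ell\sum_\Gamma\xi U|q|^2\lesssim(\ell/\omega_-)\|q\|_U^2$. The second contributes $\lesssim(\ell h)^{-1}\|Uq\|_0^2$. For the third, Proposition 3.2 and $h^2(W+U^2)\lesssim\xi U$ give

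$$\frac{\sigma_{j,i}^2U_i^2}{\alpha_i}\lesssim\frac1\ell\Big(\max_{x_i\in E\subset\overline\Omega_j}\frac{\big|\nabla U|_E\big|^2}{\xi_iU_i}+W_i+U_i^2\Big).$$

So it contributes $\lesssim(\ell h)^{-1}\|q\|_U^2$. □

For an interface vector $b$, let $Zb\in X$ have the traces $b$ and vanish at all other nodes.

**Lemma 4.2.** *For every interface vector $b$ and every $q\in X$,*

$$\|Zb\|_U^2+(VZb,Zb)\lesssim N\|b\|_\alpha^2, \tag{4.3}$$

$$|\tilde a(Uq,Zb)|\lesssim\sqrt N\,\|q\|_U\|b\|_\alpha, \tag{4.4}$$

$$|a(q,Zb)|+|(Uq,Zb)|\lesssim\sqrt N\,\|q\|_U\|b\|_\beta. \tag{4.5}$$

*Proof.* We use Proposition 3.2(1), inverse inequalities, and $(\ell h)^{-1}\le N$.

First, $\|Zb\|_U^2\lesssim h^{-1}\sum_\Gamma U|b|^2\lesssim N\|b\|_\alpha^2$. Where $\chi_i=1$ we have $V_i\le W_i$, and elsewhere $hV_i\le\alpha_i$. This proves (4.3).

By (3.2),

$$\int\frac{|\nabla I_h(Uq)|^2}{\xi U}\lesssim\|q\|_U^2,\qquad\text{while}\qquad\int\xi U|\nabla Zb|^2\lesssim N\|b\|_\alpha^2 .$$

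This bounds $a(Uq,Zb)$. By (2.11), the term containing $\sigma$ is at most $\|Uq\|_\beta\|b\|_\alpha$. With (4.2), this proves (4.4).

Finally (4.5) follows from

$$\int U^{-1}|\nabla Zb|^2+\|Zb\|_0^2\lesssim h^{-1}\sum\nolimits_\Gamma U^{-1}|b|^2\lesssim N\|b\|_\beta^2 .\qquad\square$$

### 4.2 A Hardy inequality for the adjoint state

The next estimate makes no assumption on the shape of the control region beyond Lemma 3.1.

**Proposition 4.3.** *Let $p,F\in X_c$ satisfy $a(p,z)=(F,z)$ for all $z\in X_c$, and put $\mathcal E=\|F\|_0^2+(V^\flat p,p)$. Then*

$$\sum\nolimits_\Gamma\xi U|p|^2+\frac1h\int_\Sigma|\nabla p|^2\lesssim\frac{\mathcal E}{\omega_-}.$$

*Proof.* **Step 1: a regular function close to $p$.** Let $\tilde F\in X_c$ represent $z\mapsto(F,z)$ in the $L^2$ product, and solve $-\Delta\hat p=\tilde F$ in $H_0^1(\Omega)$. By convexity, $\|\hat p\|_{H^2}\lesssim\|F\|_0$, see [11]. Since $p$ is the Ritz projection of $\hat p$, the usual finite element estimates give

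$$\|p-I_h\hat p\|_0+h\|\nabla(p-\hat p)\|_{L^2}\lesssim h^2\|F\|_0 .$$

As $V^\flat\le h^{-4}$, it follows that $\int|\hat p|^2d\mu\lesssim\mathcal E$. As $\xi U\lesssim Dh^{-3}$ and $h\le D$, it suffices to prove the estimate with $\hat p$ in place of $p$.

Extend $\hat p$ to $\mathbb R^d$ by an operator bounded on both $H^1$ and $H^2$ [21]. By Poincaré's inequality, $\|\nabla\hat p\|_{L^2(\mathbb R^d)}\lesssim\|\nabla\hat p\|_{L^2(\Omega)}$.

**Step 2: a local bound.** Let $B=\overline B(x,t)$, with $x\in\overline\Omega$ and $t\ge r(x)$. By Lemma 3.1,

$$\min_B|\hat p|^2\lesssim t^{4-d}\int_B|\hat p|^2d\mu .$$

Let $G$ be the mean of $\nabla\hat p$ on $B$. Since $H^2\subset C^0$ for $d\le3$, the oscillation of $x'\mapsto\hat p(x')-G\cdot x'$ on $B$ is $\lesssim t^{2-d/2}\|\nabla^2\hat p\|_{L^2(B)}$. Hence

$$\max_B|\hat p|^2\lesssim t^{4-d}\Big(\int_B|\hat p|^2d\mu+\int_B|\nabla^2\hat p|^2\Big)+t^2\Big(\frac1{|B|}\int_B|\nabla\hat p|\Big)^2. \tag{4.6}$$

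**Step 3: the gradient.** Cover $\Omega$ with bounded overlap by such balls of radius $D$. Then (4.6) gives

$$\|\hat p\|_{L^2(\Omega)}\lesssim D^2\sqrt{\mathcal E}+D\|\nabla\hat p\|_{L^2(\Omega)} .$$

Combined with $\|\nabla\hat p\|_{L^2(\Omega)}^2\le\|\hat p\|_{L^2(\Omega)}\|\tilde F\|_{L^2(\Omega)}$, this yields $\|\nabla\hat p\|_{L^2}\lesssim D\sqrt{\mathcal E}$.

Let $\mathcal M$ be the Hardy-Littlewood maximal function of $|\nabla\hat p|$. The maximal operator is bounded on $L^2$. By Kinnunen's theorem [13], each partial derivative of the maximal function of an $H^1(\mathbb R^d)$ function is bounded almost everywhere by the maximal function of the corresponding derivative. Thus $\|\mathcal M\|_{L^2}\lesssim D\sqrt{\mathcal E}$ and $\|\nabla\mathcal M\|_{L^2}\lesssim\sqrt{\mathcal E}$. Applying (2.1) to $\mathcal M^2$, we get

$$\frac1h\int_\Sigma|\nabla\hat p|^2\le\frac1h\int_\Sigma\mathcal M^2\lesssim\Big(\frac{D^2}H+D\Big)\mathcal E. \tag{4.7}$$

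**Step 4: the weighted trace.** By Vitali's lemma, there are interface nodes $c_k$, with $t_k=r(c_k)$, such that the balls $B_k'=B(c_k,t_k/20)$ are disjoint and the balls $\overline B(c_k,t_k/4)$ cover the interface nodes. Put $B_k=\overline B(c_k,t_k)$.

Apply (4.1) to the function $I_h\varphi^2$ of Proposition 3.2(4), centred at $c_k$. It is at least $1/4$ at the nodes of $\overline B(c_k,t_k/4)$, and $r\lesssim t_k$ on its support. We obtain

$$\sum\nolimits_\Gamma\xi U|\hat p|^2\lesssim\sum_k(t_k+t_k^2/H)\,t_k^{d-4}\max_{B_k}|\hat p|^2 .$$

Insert (4.6). Since the $B'_k$ are disjoint, a point lies in a bounded number of balls $B_k$ of each dyadic size. Summing over the sizes gives

$$\sum_k(t_k+t_k^2/H)1_{B_k}\lesssim1/\omega_- .$$

So the first two terms of (4.6) contribute $\lesssim\mathcal E/\omega_-$.

For the last term, the mean of $|\nabla\hat p|$ on $B_k$ is $\lesssim\mathcal M$ everywhere on $B_k'$. Moreover

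$$t_k^{d-1}(1+t_k/H)\lesssim h^{-1}|\Sigma\cap B_k'|,$$

because (2.2) extends to the radii in $[h/20,D]$ with another constant. This term therefore contributes $\lesssim h^{-1}\int_\Sigma\mathcal M^2$, and (4.7) concludes the proof. □

## 5 The convergence factor

The errors satisfy (2.4) with $f=y_d=0$, which we now assume.

### 5.1 Dissipation and well-posedness

**Lemma 5.1.** *For $\tau$ small enough, every solution of (2.4) satisfies*

$$\mathcal D:=\operatorname{Re}\langle\lambda,v\rangle\gtrsim\|y/U\|_U^2+(Vp,p),\qquad \|v_1\|_\beta^2+\|\lambda_2\|_\alpha^2\lesssim N\mathcal D. \tag{5.1}$$

*The problems (2.4) are well-posed, and the operator $Tg=(2P-I)(v-\lambda)$ satisfies*

$$\|Tg\|^2=\|g\|^2-4\mathcal D,\qquad\|\lambda\|^2+\|v\|^2\le\|g\|^2. \tag{5.2}$$

*Proof.* Let $q=I_h(y/U)$. Test the first equation of (2.4) with $y$, and the second with $p+\tau\chi q$. Since $\tilde a$ is Hermitian,

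$$\mathcal D=\|y\|_0^2+(Vp,p)+\tau\operatorname{Re}\big[\tilde a(y,\chi q)+(Vp,\chi q)\big].$$

Where $\chi_i=0$ we have $W_i\ge h^{-4}$, hence $U_i\gtrsim h^{-2}$. With $|\sigma|\lesssim1/h$ and an inverse inequality, this gives

$$|\tilde a(y,(1-\chi)q)|\le C_2\|y\|_0^2,$$

where $C_2$ depends only on the regularity of the mesh. Since $\chi V\le W$,

$$|(Vp,\chi q)|\le\frac{c_1}2\|q\|_U^2+\frac1{2c_1}(Vp,p).$$

By (3.1),

$$\mathcal D\ge\big(1-\tau(C_1+C_2)\big)\|y\|_0^2+\Big(1-\frac\tau{2c_1}\Big)(Vp,p)+\frac{\tau c_1}2\|q\|_U^2 .$$

This is the first part of (5.1) when $\tau\le\min(1,c_1,(C_1+C_2)^{-1})$.

The bound on $v_1$ is (4.2). The bound on $\lambda_2$ follows from (4.3), (4.4) and

$$\langle\lambda_2,b\rangle_\alpha=\tilde a(Uq,Zb)+(Vp,Zb).$$

If $g=0$, then $\mathcal D=-\|v\|^2$, so that $v=\lambda=0$ and $y=0$. Then $p$ vanishes on the boundary of each subdomain and $a(p,p)=0$, so $p=0$. This proves well-posedness. Finally (5.2) holds because $g=v+\lambda$ and $2P-I$ is an isometry. □

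### 5.2 The resolvent on the unit circle

Lemma 5.1 controls the trace and the flux of the state. It remains to control those of the adjoint state.

**Proposition 5.2.** *If $|\zeta|=1$ and $\operatorname{Re}\zeta\ge0$, then $\|g\|\lesssim N\|(\zeta-T)g\|$ for all $g$.*

*Proof.* Put $2e=(\zeta-T)g$, and write $\frac{\zeta-1}{\zeta+1}=\mathrm it$ with $t\in[-1,1]$. By (5.2),

$$\mathcal D\le\|e\|\|g\|,\qquad\|e\|\le\|g\|. \tag{5.3}$$

Applying $P$ and $P^\perp$ to the definition of $e$ gives

$$P\lambda=-\mathrm it\,Pv+\frac{2Pe}{\zeta+1},\qquad P^\perp v=-\mathrm it\,P^\perp\lambda+\frac{2P^\perp e}{\zeta+1}. \tag{5.4}$$

We write $P_1,P_2$ for the actions of $P$ on the two components.

**Step 1: the point $\zeta=1$.** Here $t=0$. Put $R=\sqrt{\mathcal D}+\sqrt N\|e\|$. Since $\kappa P_1v_1$ is single-valued, the jump of $p$ is

$$b_p:=P_2^\perp(p|_\Gamma)=P_2^\perp v_2-P_2^\perp(\kappa P_1^\perp v_1).$$

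By (2.11) and (5.4), $\|b_p\|_\alpha\le2\|e\|$. The function $p_c=p-Zb_p$ is continuous, and $\|Zb_p\|_U\lesssim R$ by (4.3).

Split $p_c=p_0+p_1$, where $p_0\in X_c$ solves

$$a(p_0,z)+C_1(Up_0,z)=a(p_c,z)\qquad\forall z\in X_c .$$

By (2.4), the right side equals

$$(y,z)-\langle P_1\lambda_1,z\rangle_\beta-\tilde a(Zb_p,z).$$

Take $z=Up_0$. Then (3.1), (4.2) and (4.4) give $\|p_0\|_U\lesssim R$.

The remainder satisfies $a(p_1,z)=(C_1Up_0,z)$ for $z\in X_c$, and

$$(V^\flat p_1,p_1)\lesssim(Vp,p)+\|Zb_p\|_U^2+\|p_0\|_U^2\lesssim R^2 .$$

Proposition 4.3 therefore gives

$$\ell\sum\nolimits_\Gamma\xi U|p_1|^2+\frac\ell h\int_\Sigma|\nabla p_1|^2\lesssim NR^2. \tag{5.5}$$

We have obtained $p=p_1+p_2$, where $p_2=p_0+Zb_p$ satisfies $\|p_2\|_U\lesssim R$. From (4.2), (5.5) and $\sum_\Gamma hV|p|^2\lesssim(Vp,p)$, we deduce

$$\|p\|_\alpha\lesssim\sqrt N\,R .$$

For the flux of $p$, write

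$$\langle\lambda_1,b\rangle_\beta=(y,Zb)-a(p_2,Zb)-a(p_1,Zb)+\sum\nolimits_\Gamma\sigma p\bar b .$$

The first two terms are $\lesssim\sqrt NR\|b\|_\beta$ by (4.5). So is the third, by (5.5), since $Zb$ is supported in $\Sigma$ and $\beta\ge1/\ell$ implies $\int|\nabla Zb|^2\lesssim(\ell/h)\|b\|_\beta^2$. The last term is at most $\|p\|_\alpha\|b\|_\beta$ by (2.11). Hence $\|\lambda_1\|_\beta\lesssim\sqrt NR$.

Also $\|v_2\|_\alpha\le\|p\|_\alpha+\|v_1\|_\beta$. Together with (5.1) and (5.3), these bounds give

$$\|g\|\lesssim\sqrt NR\le\sqrt{N\|e\|\|g\|}+N\|e\|,$$

that is, $\|g\|\lesssim N\|e\|$.

**Step 2: the points $\zeta\ne1$.** We show that $g$ is shared equally between the state and the adjoint state, up to small terms. Put $\delta=\|v_1\|_\beta+\|\lambda_2\|_\alpha$. Then $\delta\le2\|g\|$, and $\delta^2\lesssim N\|e\|\|g\|$ by (5.1) and (5.3).

Test the equations (2.4) with $y$ and $p$ respectively. Their imaginary parts give

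$$\operatorname{Im}\langle\lambda_1,v_1\rangle_\beta=\operatorname{Im}\tilde a(y,p)=\operatorname{Im}\langle\lambda_2,v_2\rangle_\alpha-\operatorname{Im}\langle\lambda_2,\kappa v_1\rangle_\alpha. \tag{5.6}$$

By (5.4) and (5.2), for $k=1,2$ and in the corresponding norms,

$$\operatorname{Im}\langle\lambda_k,v_k\rangle=t\big(\|P_k^\perp\lambda_k\|^2-\|P_kv_k\|^2\big)+O(\|e\|\|g\|).$$

Since $\kappa P_1v_1$ is single-valued, (2.11) and (5.4) also give

$$|\langle\lambda_2,\kappa v_1\rangle_\alpha|\le\|P_2\lambda_2\|_\alpha\|v_1\|_\beta+\|\lambda_2\|_\alpha\|P_1^\perp v_1\|_\beta\lesssim\delta\big(|t|\|g\|+\|e\|\big).$$

Insert these estimates in (5.6) and divide by $t$:

$$\|P_1^\perp\lambda_1\|_\beta^2+\|P_2v_2\|_\alpha^2=\|P_1v_1\|_\beta^2+\|P_2^\perp\lambda_2\|_\alpha^2+O\Big(\delta\|g\|+\frac{\|e\|\|g\|}{|t|}\Big).$$

The two squares on the right add up to at most $\delta^2$. By (5.4), $\|g\|\lesssim\|Pv\|+\|P^\perp\lambda\|+\|e\|$. It follows that $\|g\|\lesssim\delta+\|e\|/|t|$, and therefore

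$$\|g\|\lesssim\big(N+|t|^{-1}\big)\|e\| .$$

**Step 3: conclusion.** For a small constant $c$, Step 1 extends by perturbation to $|\zeta-1|\le c/N$. For the other values of $\zeta$ we have $|t|\ge|\zeta-1|/2\ge c/(2N)$, and Step 2 applies. □

### 5.3 Proof of Theorem 2.1

**The fixed point.** By Proposition 5.2, $I-T$ is invertible, so (2.5) has a unique fixed point for any data. It satisfies $P\lambda=0$ and $P^\perp v=0$. The second relation says that $y$ and $p$ are continuous. The first reduces (2.4) to (2.3) for $z\in X_c$.

**The resolvent of the relaxed operator.** Let $T_\theta=(1-\theta)I+\theta T$. By (5.2), $\|T\|\le1$ and $\|T_\theta\|\le1$. We claim that

$$M:=\sup_{|\zeta'|=1}\|(\zeta'-T_\theta)^{-1}\|\lesssim N .$$

Write $\zeta'=1-\theta+\theta\zeta$. Then

$$\zeta'-T_\theta=\theta(\zeta-T),\qquad|\zeta|^2-1=(1-\theta)|\zeta-1|^2 .$$

In particular $|\zeta|\ge1$ and $\|(\zeta-T)g\|\ge(|\zeta|-1)\|g\|$. It follows that

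$$\|(\zeta/|\zeta|-T)g\|\le2\|(\zeta-T)g\| .$$

So Proposition 5.2 settles the case $\operatorname{Re}\zeta\ge0$. If $\operatorname{Re}\zeta<0$, then $|\zeta-1|^2\ge|\zeta|+1$. Hence $|\zeta|-1\ge1-\theta\ge1/N$, which settles this case too.

For a two-colourable partition, changing the sign on the subdomains of one colour is an isometry which conjugates $T$ to $-T$. Proposition 5.2 then holds on the whole circle, and the claim holds for $\theta=1$.

**Decay.** For an integer $m\ge1$ put $s_k=\max(0,\min(k,2m-k))$ and $a_k=s_kT_\theta^kg$, $k\ge0$. Then $a_0=0$ and

$$a_{k+1}-T_\theta a_k=(s_{k+1}-s_k)T_\theta^{k+1}g .$$

Parseval's theorem and $\|T_\theta\|\le1$ give

$$\tfrac23m^3\|T_\theta^{2m}g\|^2\le\sum_k\|a_k\|^2\le M^2\sum_k\|a_{k+1}-T_\theta a_k\|^2\le2mM^2\|g\|^2 .$$

With $m=\lceil4M\rceil\lesssim N$ we obtain $\|T_\theta^{2m}\|\le\frac12$. Hence $\|T_\theta^n\|\le2\cdot2^{-n/(2m)}$ for all $n$, which is the first estimate of the theorem. The second follows from (5.1) and $4\mathcal D\le\|g\|^2$. □

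## 6 Lower bounds

Let $\Omega=(0,1)^2$ carry a uniform mesh of right triangles, and split it into its left and right halves. We enlarge the class of algorithms as follows.

- The weights $\alpha_i,\beta_i>0$ are arbitrary, and equal on both sides.
- The coefficients $\sigma_{1,i}=-\sigma_{2,i}$ satisfy $\sigma^2\le\alpha\beta$.
- In (2.4), $v=Q(y,p)|_\Gamma$. Here $Q$ acts at each node by a real $2\times2$ matrix, equal on both sides, with $\|Q\|\le2$ and $\|Q^{-1}\|\le2$ in the interface norm.

This class contains (2.10). It also contains $\partial_nw+\ell w$ for every complex $\ell\ne0$: take $\alpha=|\ell|/\sqrt\nu$, $\beta=|\ell|\sqrt\nu$ and $\sigma=0$, and then $Q$ is an isometry.

**Theorem 6.1.** *Suppose that the local problems are well-posed, and that $\|T_\theta^n\|\le2e^{-n/M}$ for all $n$, with some $M\ge1$ and $\theta\in(0,1]$. For $h$ small enough, the following hold with absolute constants.*

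1. *If $V=\nu^{-1}$ on the lower half of the square, $V=0$ elsewhere, and $\alpha$ is constant, then $M\gtrsim\sqrt{h/\nu}$.*
2. *If $V=0$, then $M\gtrsim h^{-1/2}$.*

*Proof.* Summing the powers of $T_\theta$ gives $\|(I-T)^{-1}\|\le4M$. Thus, for every real $e$, there is a solution of the homogeneous problems (2.4) with

$$P\lambda+P^\perp v=e,\qquad\|\lambda\|+\|p\|_\alpha\lesssim M\|e\| .$$

It satisfies

$$\|y\|_0^2+(Vp,p)=\langle\lambda_1,y\rangle_\beta+\langle\lambda_2,p\rangle_\alpha. \tag{6.1}$$

Let $b^i$ take the values $\pm1$ on the two sides of the node $x_i$, and vanish elsewhere. Fix a smooth $\psi\ge0$, compactly supported in the open upper half of the square and not identically zero on the interface.

1. Take $e=(0,1)$, so that $y$ and $p$ are continuous and $\|e\|^2\approx\alpha$. By (6.1), $\|y\|_0^2\lesssim M\alpha$. On the other hand, integration by parts and an inverse inequality give
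$$\alpha\lesssim\langle1,I_h\psi\rangle_\alpha=a(y,I_h\psi)\lesssim\|y\|_0 .$$
Hence $M\gtrsim\alpha$.

   Take next $e=Q(0,b^i)$, with $x_i$ in the control region. Then $P\lambda=0$, $y$ is continuous, and $p$ has a jump of size 2 at $x_i$. By (6.1),
$$h^2/\nu\lesssim\langle\lambda_2,b^i\rangle_\alpha\lesssim M\alpha h .$$
Multiplying the two lower bounds on $M$ gives $M^2\gtrsim h/\nu$.

2. Take $e=Q(0,b^i)$ for any $i\in\mathcal N$. Then $y$ is continuous and discrete harmonic, so $y=0$. The jump of $p$ is 2 at $x_i$ and 0 at the next node, so $a(p,p)\gtrsim1$. Moreover
$$a(p,p)=-\langle\lambda_1,b^i\rangle_\beta+\sum\nolimits_\Gamma\sigma p^2\lesssim\|b^i\|_\beta\big(\|\lambda_1\|_\beta+\|p\|_\alpha\big)\lesssim Mh\sqrt{\alpha_i\beta_i}.$$
Hence $\min_i\sqrt{\alpha_i\beta_i}\gtrsim(Mh)^{-1}$.

   Let $\mathcal G$ be the symmetric positive matrix which maps $b\in\mathbb R^{\mathcal N}$ to the trace of the solution $p\in X_c$ of $a(p,z)=\sum_\Gamma b\bar z$. Taking $b=1$ and $z=I_h\psi$ shows that its Euclidean norm is $\gtrsim1$.

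   For $e=(b,0)$ with $b$ single-valued, we get $y=0$ and $p|_\Gamma=-\mathcal G\beta b$. So the Euclidean norm of $\alpha^{1/2}\mathcal G\beta^{1/2}$ is $\lesssim M$. This matrix is similar to the symmetric matrix $(\alpha\beta)^{1/4}\mathcal G(\alpha\beta)^{1/4}$, whose spectral radius is $\gtrsim\min_i\sqrt{\alpha_i\beta_i}$. Therefore $M\gtrsim(Mh)^{-1}$. □

Theorem 6.1 concerns estimates of the form (1.4). It makes no assertion on the spectral radius alone.

## 7 Extensions

The theorem gives the order of the convergence factor. We have not optimized $\tau$ and $\eta$, and we report no computations. An analogue of the exact constant in (1.2) remains to be found.

Convexity enters through the barrier in Proposition 3.2 and the $H^2$ regularity in Proposition 4.3. The angle condition enters only in the study of (2.8), a global scalar problem which Case B solves once for each $V$. Nonconvex domains, overlapping subdomains, and problems in which both the control and the observation are localized are not covered.

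## References

[1] H. Antil, K. L. A. Kirk, and U. Rakhimov. A function-space framework for BDDC preconditioning in control- and state-constrained sparse optimal control. arXiv:2609.09541, 2026.

[2] P. Baras and M. Pierre. Singularités éliminables pour des équations semi-linéaires. *Ann. Inst. Fourier*, 34, 1984.

[3] J.-D. Benamou. A domain decomposition method with coupled transmission conditions for the optimal control of systems governed by elliptic partial differential equations. *SIAM J. Numer. Anal.*, 33, 1996.

[4] J.-D. Benamou and B. Després. A domain decomposition method for the Helmholtz equation and related optimal control problems. *J. Comput. Phys.*, 136, 1997.

[5] X. Claeys and E. Parolin. Robust treatment of cross-points in optimized Schwarz methods. *Numer. Math.*, 151, 2022.

[6] B. Delourme and L. Halpern. A complex homographic best approximation problem. Application to optimized Robin-Schwarz algorithms, and optimal control problems. hal-02554807, 2020.

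[7] B. Delourme, L. Halpern, and B. T. Nguyen. Optimized Schwarz methods for elliptic optimal control problems. In *International Conference on Domain Decomposition Methods*. Springer, 2017.

[8] V. Dolean, M. J. Gander, and A. Kyriakis. Closed form optimized transmission conditions for complex diffusion with many subdomains. arXiv:2204.09754, 2022.

[9] C. Fefferman. The uncertainty principle. *Bull. Amer. Math. Soc.*, 9, 1983.

[10] M. J. Gander. Optimized Schwarz methods. *SIAM J. Numer. Anal.*, 44, 2006.

[11] P. Grisvard. *Elliptic Problems in Nonsmooth Domains*. Pitman, 1985.

[12] N. Haaf and R. Herzog. Preconditioned latent variable proximal point method for optimal control problems with control constraints. arXiv:2610.16678, 2026.

[13] J. Kinnunen. The Hardy-Littlewood maximal function of a Sobolev function. *Israel J. Math.*, 100, 1997.

[14] J. E. Lagnese and G. Leugering. *Domain Decomposition Methods in Optimal Control of Partial Differential Equations*. Birkhäuser, 2004.

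[15] P.-L. Lions. On the Schwarz alternating method. III: a variant for nonoverlapping subdomains. In *Third International Symposium on Domain Decomposition Methods for Partial Differential Equations*. SIAM, 1990.

[16] S. Loisel. Condition number estimates for the nonoverlapping optimized Schwarz method and the 2-Lagrange multiplier method for general domains and cross points. *SIAM J. Numer. Anal.*, 51, 2013.

[17] C. Pechstein. A unified theory of non-overlapping Robin-Schwarz methods: continuous and discrete, including cross points. arXiv:2204.03436, 2022.

[18] M. Porcelli, V. Simoncini, and M. Tani. Preconditioning of active-set Newton methods for PDE-constrained optimal control problems. *SIAM J. Sci. Comput.*, 37, 2015.

[19] A. Schiela and S. Ulbrich. Operator preconditioning for a class of inequality constrained optimal control problems. *SIAM J. Optim.*, 24, 2014.

[20] Z. Shen. $L^p$ estimates for Schrödinger operators with certain potentials. *Ann. Inst. Fourier*, 45, 1995.

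[21] E. M. Stein. *Singular Integrals and Differentiability Properties of Functions*. Princeton University Press, 1970.

[22] D. Wei. Diffusion and mixing in fluid flow via the resolvent estimate. *Sci. China Math.*, 64, 2021.

[23] Y. Xu and X. Chen. Optimized Schwarz methods for the optimal control of systems governed by elliptic partial differential equations. *J. Sci. Comput.*, 79, 2019.
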